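# THE COST OF DIRECTION IN AGGREGATED HAWKES PROCESSES WITH UNOBSERVED MARKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Window totals can reveal which of two Hawkes streams excites the other. We determine the cost of this inference when each event carries an unobserved productivity vector, or mark, with unknown law and arbitrarily dependent coordinates. Consider two possibly self-exciting streams with bounded marks, baselines bounded above and below, a fixed stability margin, and unknown kernels. Orienting a one-way edge of small strength $a$ from independent windows of length $T\ge1$ requires $(T/a)^{\Theta(1/a)}$ windows in the minimax sense. The upper bound assumes mean delays at most $a^{C/a}T$. The known count for an unmarked feed-forward pair is of order $a^{-4}$. In any fixed dimension, our bounds agree up to a factor $\log(1/a)$ in the exponent. The cost does not come from a failure of identification. Among networks whose marks have all exponential moments, the long-window law determines the directed graph, including cycles. For two streams it also determines the baselines and both joint mark laws. Exponentially distributed marks can hide direction exactly. Finally, if marks are bounded and one type's mark has a density, a sufficiently weak edge from another type can be hidden from all cumulants up to any given order, even with known kernels.

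## 1 INTRODUCTION

A window total records how many events of each type occurred and nothing about their order. It can nevertheless reveal direction. For a mean-matched feed-forward Hawkes pair, Anonymous (2027) proves that order $a^{-4}$ independent totals orient an edge of strength $a$. This number stays bounded as the windows grow. The efficient statistic combines excess dispersion with a mixed third moment.

That calculation gives every source event the same expected number of offspring. In applications, productivity varies between events and is rarely recorded (Lloyd-Smith et al., 2005). Dispersion and skewness then have a second explanation. Two questions follow. Do totals still determine direction when the productivity law is unknown? If so, how many totals are needed?

We answer both for marks with arbitrary dependence between target types. Totals determine the graph when the marks have all exponential moments, and no single exponential moment suffices. For two streams, they determine both bivariate mark laws, even under feedback. The proof of this last statement uses Picard's theorem.

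The statistical price is much higher than in the unmarked model. For two streams with bounded marks and short delays, the minimax number of windows is $(T/a)^{\Theta(1/a)}$. At a fixed window length, the fourth-root scale $a\asymp N^{-1/4}$ becomes $\log\log N/\log N$. A separate result shows that cumulants of bounded order miss weak edges near every network with bounded marks, one of which has a density.

**Relation to existing work.** Achab et al. (2017) estimate unmarked networks from three integrated cumulants. Count-based identification of acyclic graphs is known for Poisson offspring (Qiao et al., 2023), also with general noise (Gao et al., 2026), and in part for Bernoulli offspring (Qiao et al., 2024; Xiang et al., 2024). These works specify the offspring family and take offspring of different types to be independent. Karim et al. (2021) derive fixed-point transforms for multivariate marked processes, whereas we invert such a transform.

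Several tools are borrowed. Xiang et al. (2024) localize a generating function by sending variables to zero. Moment-matching lower bounds appear in Lepski et al. (1999), and Wu and Yang (2020) use Gaussian quadrature for mixture problems. The scale $\log\log N/\log N$ occurs in estimating a whole Poisson mixing law (Miao et al., 2024). Here it governs the orientation of one edge. Factoring entire maps through a common Riemann surface is a classical device (Eremenko and Rubel, 1996).

## 2 THE MARKED EXPERIMENT

There are $d\ge2$ event types, baselines $\mu_i>0$, and probability densities $h_{ij}$ on $(0,\infty)$. Each event $e$ of type $i$ receives an independent copy $B_i^{(e)}$ of a random vector $B_i=(B_{i1},\dots,B_{id})\in[0,\infty)^d$. The intensities are

$$\lambda_j(t)=\mu_j+\sum_i\ \sum_{e\text{ of type }i,\ t_e<t}B^{(e)}_{ij}\,h_{ij}(t-t_e).\tag{1}$$

The matrix $A_{ij}=\mathbb EB_{ij}$ has spectral radius below one. We use the stationary cluster construction (Hawkes and Oakes, 1974). The graph contains $i\to j$ when $A_{ij}>0$, and loops and cycles are allowed.

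We observe the count vectors of $N$ independent stationary windows of length $T$. Marks and event times are not observed. Write $Q_T$ for the law of one count vector $X$, and define $\Psi_T$ by $\mathbb E\prod_i\zeta_i^{X_i}=\exp\{T\Psi_T(\zeta)\}$. As the windows grow, or the delays shrink, $\Psi_T$ converges to

$$\Psi(\zeta)=\sum_i\mu_i\{w_i(\zeta)-1\},\qquad w_i=\zeta_iG_i(w),\qquad G_i(w)=\mathbb Ee^{B_i\cdot(w-\mathbf 1)}.\tag{2}$$

Here $w_i$ is the generating function of a cluster with a type-$i$ root. We call $\Psi=\Psi_\infty$ the *total-count law*. It does not involve the kernels. Its Taylor coefficients at $\mathbf 1$, when finite, encode the integrated cumulants. Tildes denote a second network throughout.

Table 1: The three questions and their main assumptions.

| Question | Marks | Answer |
|---|---|---|
| Is the graph determined by $\Psi$? | All exponential moments | Yes |
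| How many windows orient a one-way edge? | Bounded; $d=2$; short delays | $(T/a)^{\Theta(1/a)}$ |
| Does a fixed cumulant order detect every edge? | Bounded; one has a density | No |

## 3 DIRECTION SURVIVES LIGHT-TAILED MARKS

Write $|B_i|=\sum_jB_{ij}$.

**Theorem 1 (Identification under arbitrary dependence).** *Let two networks have the same total-count law. Suppose that, in both, $\mathbb Ee^{t|B_i|}<\infty$ for all $i$ and all $t>0$.*

*(i) The networks have the same graph.*

*(ii) If every strongly connected component of this graph has at most two types, they have the same baselines and the same law of each vector $B_i$.*

Part (ii) covers every bivariate network and every network that is acyclic apart from loops. For $d=2$, it recovers two unknown functions of two variables from a single such function. Appendix B proves both parts. The next example shows that the tail condition cannot be reduced to one exponential moment.

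**Proposition 2 (Exponential marks can hide direction).** *Fix $\kappa>0$ and let $\xi$ be a standard exponential variable. Define $\mu_1,\mu_2\in(0,1)$ and the mark laws by*

$$\begin{aligned}\mu_1+\kappa\mu_1^2&=1,& B_1&=\kappa\xi\,(\mu_1^2,\ 2\mu_1\mu_2),\\ \mu_2+2\kappa\mu_1\mu_2+\kappa\mu_2^2&=1,& B_2&=\kappa\xi\,(0,\ \mu_2^2).\end{aligned}\tag{3}$$

*This network contains $1\to2$ but not $2\to1$. It has the same total-count law as the network with the labels exchanged.*

*Proof.* Put $v=w-\mathbf1$. Equation (2) reads

$$\zeta_1=(1+v_1)(1-\kappa\mu_1^2v_1-2\kappa\mu_1\mu_2v_2),\qquad\zeta_2=(1+v_2)(1-\kappa\mu_2^2v_2).$$

Adding these equations and using (3) gives

$$\Psi-\kappa\Psi^2=\zeta_1+\zeta_2-2.\tag{4}$$

On the unit polydisc, $\Psi$ is the only root with nonpositive real part. It is therefore symmetric. ∎

Both stationary rates equal one, and $\mathbb Ee^{t|B_i|}<\infty$ for $t<1/(3\kappa)$. A shared exponential factor is the productivity generated by an exponentially distributed infectious period.

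## 4 THE NUMBER OF WINDOWS NEEDED FOR DIRECTION

Fix $d\ge2$, $M\ge2$, and $0<\rho<1$. For $\tau>0$, let $\mathcal M(\tau)$ contain the networks satisfying, for all $i,j$,

$$M^{-1}\le\mu_i\le M,\qquad B_{ij}\le M,\qquad\sum_jA_{ij}\le\rho,\qquad\int u\,h_{ij}(u)\,du\le\tau.\tag{5}$$

Within this class, consider

$$\mathcal H_+:\ A_{12}\ge a,\ A_{21}=0,\qquad\qquad\mathcal H_-:\ A_{21}\ge a,\ A_{12}=0.$$

Self-excitation and edges involving other types are restricted only by (5). Let $N^*(a,T,\tau)$ be the least number of windows for which some test has error at most $1/3$ at every network in either hypothesis.

**Theorem 3 (Minimax cost of direction).** *There are positive constants $a_0,c,C$, depending only on $d,M,\rho$, with the following properties. For $0<a\le a_0$, $T\ge1$, and $\tau>0$,*

$$N^*(a,T,\tau)\ge(T/a)^{c/a}.\tag{6}$$

*If also $\tau/T\le a^{C/a}$, then*

$$N^*(a,T,\tau)\le\begin{cases}(T/a)^{C/a},&d=2,\\ (2T)^{(C/a)\log(1/a)},&d\ge3.\end{cases}\tag{7}$$

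For $d=2$, in the range of (7), the weakest edge that $N$ windows can orient therefore has strength of order $\log(T\log N)/\log N$. For bounded $T$, the bounds on $\log N^*$ match up to constants in every fixed dimension.

The lower bound uses one bivariate network and its label exchange, with very short delays. It holds even when these two candidates are known. Appendix C constructs them by replacing $\xi$ in (3) with a bounded variable sharing order $1/a$ of its moments.

For the upper bound, Appendix D shows that nearly indistinguishable forward and reverse networks must have small marks between types 1 and 2. When $d=2$, small marks enlarge the domain of analyticity of $\Psi$. Repeating the argument on this larger domain gives the sharp dependence on $T$.

## 5 WHAT FINITELY MANY CUMULANTS MISS

The networks in (6) are specially chosen. The next result needs only a nondegeneracy condition and keeps the kernels fixed. Call $B_1$ *nondegenerate* if no nonzero polynomial vanishes at $B_1$ almost surely. A density on $\mathbb R^d$ is sufficient.

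**Theorem 4 (Hiding an edge to any finite order).** *Fix a network with bounded marks, arbitrary kernels, and nondegenerate $B_1$. Fix $i\ne1$, any $j$, and $k\ge1$. There are $a_k>0$ and $T_k,C_k<\infty$ such that the following holds for $0<a\le a_k$ and $T_k\le T\le\infty$. Replace $B_{ij}$ by $B_{ij}+a$. The law of $B_1$ can then be reweighted by a density with values in $[1/2,3/2]$ so that the Taylor coefficients of $\Psi_T$ at $\mathbf1$ are unchanged through order $k$. Baselines and kernels are not altered. For finite $T$, all count cumulants through order $k$ agree, and*

$$\mathrm{TV}(Q_T,\tilde Q_T)\le C_kT^{\,1-(k+1)/(2d+2)}.\tag{8}$$

Take $A_{ij}=0$ and any $K$. Choosing $k$ large gives an added edge of fixed strength against which every test based on $N\le T^K$ windows is asymptotically powerless. In the other direction, some power of $T$ suffices at each fixed strength.

**Corollary 5 (Detection at a fixed strength).** *Fix $d,M,\rho,\tau$, a pair $i,j$, and $a>0$. There is $K$ such that, for all large $T$, $\lceil T^K\rceil$ windows distinguish $A_{ij}=0$ from $A_{ij}\ge a$ with error at most $1/3$, uniformly over $\mathcal M(\tau)$.*

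Appendix E proves both statements.

## 6 DISCUSSION

Direction in totals does not require equal productivity or independent offspring types. Without these assumptions, however, the information can lie in cumulants of order $1/a$. Identifiability alone therefore gives little support to a low-order directional statistic. A method that reports direction from such statistics needs a restriction on the marks or a lower bound on edge strength.

Several questions remain open. We do not identify the joint mark laws in strongly connected components of three or more types. The exponent in (7) has a logarithmic gap for $d\ge3$, and (7) does not cover delays comparable to the window. The positive results exclude gamma and Pareto marks. All lower bounds concern one total per window, and ordered bins may carry further information.

## REFERENCES

Massil Achab, Emmanuel Bacry, Stéphane Gaïffas, Iacopo Mastromatteo, and Jean-François Muzy. Uncovering causality from multivariate Hawkes integrated cumulants. In *ICML*, 2017.

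Anonymous. Directional information in temporally aggregated Hawkes processes. Submission to ICLR, 2027.

Alexandre Eremenko and Lee A. Rubel. The arithmetic of entire functions under composition. *Advances in Mathematics*, 124, 1996.

Penggang Gao, Ming Cai, and Hisayuki Hara. Causal DAG identification for count data via Poisson thinning structural equation models. arXiv:2609.06098, 2026.

Alan G. Hawkes and David Oakes. A cluster process representation of a self-exciting process. *Journal of Applied Probability*, 11, 1974.

Raviar Karim, Roger J. A. Laeven, and Michel Mandjes. Exact and asymptotic analysis of general multivariate Hawkes processes and induced population processes. arXiv:2106.03560, 2021.

Oleg Lepski, Arkadi Nemirovski, and Vladimir Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 1999.

James O. Lloyd-Smith, Sebastian J. Schreiber, P. Ekkehard Kopp, and Wayne M. Getz. Superspreading and the effect of individual variation on disease emergence. *Nature*, 438, 2005.

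Zhen Miao, Weihao Kong, Ramya Korlakai Vinayak, Wei Sun, and Fang Han. Fisher–Pitman permutation tests based on nonparametric Poisson mixtures with application to single cell genomics. *Journal of the American Statistical Association*, 119, 2024.

Jie Qiao, Ruichu Cai, Siyu Wu, Yu Xiang, Keli Zhang, and Zhifeng Hao. Structural Hawkes processes for learning causal structure from discrete-time event sequences. In *IJCAI*, 2023.

Jie Qiao, Yu Xiang, Zhengming Chen, Ruichu Cai, and Zhifeng Hao. Causal discovery from Poisson branching structural causal model using high-order cumulant with path analysis. In *AAAI*, 2024.

Gábor Szegő. *Orthogonal Polynomials*. American Mathematical Society, fourth edition, 1975.

Yihong Wu and Pengkun Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *The Annals of Statistics*, 48, 2020.

Yu Xiang, Jie Qiao, et al. On the identifiability of Poisson branching structural causal model using probability generating function. In *NeurIPS*, 2024.

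## A NOTATION AND THE WINDOW LAW

Write $\|f\|_r$ for the supremum of $|f|$ on the closed polydisc of radius $r$ about zero. For holomorphic $f$, $\log\|f\|_r$ is convex in $\log r$. This is the three-circles inequality, and it holds about any center. Positive constants $c,C$ may change between lines. In Appendices C and D they depend only on $d,M,\rho$.

Let $Z$ be the count vector of a cluster, $|Z|$ its size, and $t_e$ the offset of its event $e$ from the root. Let $Z(t)$ count the events falling in $[0,T]$ when the root is at $t$. With $\mathbb E_i$ denoting a type-$i$ root, the Poisson generating functional gives

$$T\Psi_T(\zeta)=\sum_i\mu_i\int_{\mathbb R}\mathbb E_i\{\zeta^{Z(t)}-1\}\,dt.\tag{9}$$

The set where $Z(t)\ne Z\mathbf 1_{[0,T]}(t)$ has measure at most $2\sum_e\min(t_e,T)$. The set where $Z(t)\ne0$ has measure at most $T|Z|$. Consequently

$$\|\Psi_T-\Psi\|_1\le\frac4T\sum_i\mu_i\,\mathbb E_i\sum_e\min(t_e,T),\tag{10}$$

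$$\|\Psi_T\|_r\le2\sum_i\mu_i\,\mathbb E_i\big[|Z|\,r^{|Z|}\big],\qquad r\ge1.\tag{11}$$

The bound (10) tends to zero as $T\to\infty$ by dominated convergence. In $\mathcal M(\tau)$, generation $n$ contributes at most $n\rho^n\tau$ to $\mathbb E_i\sum_et_e$. Thus (10) is at most $C\tau/T$ in that class.

For $r\ge1$ and $y\in[1,\infty)^d$, induction on generations and monotone convergence give

$$rG_i(y)\le y_i\ \text{ for all }i\quad\Longrightarrow\quad\mathbb E_ir^{|Z|}\le y_i\ \text{ for all }i.\tag{12}$$

Let $\omega_i=\mu_iG_i(0)>0$ be the rate of childless type-$i$ immigrants. Every term of (9) has nonpositive real part on the unit torus. Keeping only these immigrants yields, for $T\le\infty$,

$$\operatorname{Re}\Psi_T(e^{\mathrm i\theta})\le-\sum_i\omega_i(1-\cos\theta_i).\tag{13}$$

**Lemma 6 (From matched cumulants to total variation).** *Let $T\ge1$. Suppose $Q,\tilde Q$ on $\mathbb N^d$ have generating functions $e^{T\psi},e^{T\tilde\psi}$ and mean total counts at most $C_0T$. At $\zeta=e^{\mathrm i\theta}$, for all $\theta\in[-\pi,\pi]^d$, suppose that $\operatorname{Re}\psi$ and $\operatorname{Re}\tilde\psi$ are at most $-c_0\|\theta\|^2$ and that $|\psi-\tilde\psi|\le L\|\theta\|^k$. Then*

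$$\mathrm{TV}(Q,\tilde Q)\le CT\epsilon^{1/(d+1)},\qquad\epsilon=L\{k/(c_0T)\}^{k/2},$$

*where $C$ depends only on $d$ and $C_0$.*

*Proof.* We may assume $0<\epsilon\le1$. The characteristic functions differ by at most $TL\|\theta\|^ke^{-c_0T\|\theta\|^2}\le T\epsilon$. By Fourier inversion, so do the point probabilities. Sum over $\{0,\dots,m-1\}^d$ and apply Markov's inequality outside this cube. This gives $\mathrm{TV}\le m^dT\epsilon+C_0T/m$. Take $m=\lceil\epsilon^{-1/(d+1)}\rceil$. ∎

## B PROOF OF IDENTIFICATION

### B.1 Two invariants

Let $\beta_i$ have the law of $(B_{ij}/\mu_j)_j$ after reweighting by $e^{-|B_i|}/G_i(0)$. Then $\beta_{ij}=0$ almost surely exactly when $A_{ij}=0$. The functions $g_i(s)=\mathbb Ee^{\beta_i\cdot s}$ are entire. With $s_i=\mu_iw_i$ and $z_i=\omega_i\zeta_i$, equation (2) becomes

$$s_i=z_ig_i(s),\qquad\Phi(z):=\sum_is_i(z)=\Psi(\zeta)-\Psi(0).\tag{14}$$

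Since $\omega_i=\partial_i\Psi(0)$, the total-count law determines $\omega$ and $\Phi$. For a scalar $s$, put

$$F_{ij}(s)=\mathbb Ee^{s\beta_{ij}},\qquad U_i(s)=F_{ii}(s)-sF_{ii}'(s),\qquad W_{ij}(s)=\mathbb E[\beta_{ij}e^{s\beta_{ii}}].$$

On the $i$th coordinate axis, only $s_i=s$ is nonzero, and $z_i=s/F_{ii}(s)$. Thus $s/F_{ii}(s)$ is the local inverse of $z\mapsto\Phi(ze_i)$, and $\Phi$ determines $F_{ii}$.

For $j\ne i$, differentiate (14) with respect to $z_j$ on this axis. We obtain $\partial_js_j=F_{ji}(s)$ and $\partial_js_i=sW_{ij}F_{ji}/U_i$. All other derivatives vanish. Hence, near zero,

$$H_{ij}(s):=F_{ji}(s)\{U_i(s)+sW_{ij}(s)\}=U_i(s)\,(\partial_j\Phi)\big(se_i/F_{ii}(s)\big).\tag{15}$$

Both $F_{ii}$ and $H_{ij}$ are entire, so $\Psi$ determines them on all of $\mathbb C$.

### B.2 The graph

The function $F_{ii}$ decides whether the loop $i\to i$ is present. Suppose $i\ne j$, $A_{ij}=0$, and $\tilde A_{ij}>0$. Then (15) gives

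$$F_{ji}U_i=\tilde F_{ji}(U_i+s\tilde W_{ij}),$$

where $F_{ji}$, $\tilde F_{ji}$, and $\tilde W_{ij}$ are positive on $\mathbb R$.

If $A_{ii}>0$, convexity of $\log F_{ii}$ gives $U_i/F_{ii}\le1-s\,\mathbb E\beta_{ii}$ for $s\ge0$. So $U_i$ has a positive zero, and only the left side vanishes there. If $A_{ii}=0$, then $U_i=1$ and $\tilde W_{ij}$ is a positive constant. Only the right side vanishes at $s=-1/\tilde W_{ij}$. Both cases are impossible. This proves Theorem 1(i).

### B.3 Rigidity for two types

Let $d=2$ and $\Phi=\tilde\Phi$. We prove $g=\tilde g$, using only (14) and the fact that these functions are entire moment generating functions.

The maps $z\mapsto s(z)$ and $z\mapsto\tilde s(z)$ are biholomorphic near zero. The resulting map $s\mapsto\tilde s$ preserves each axis and the sum $s_1+s_2$. Fix a small $\phi>0$. On the line $s=(t,\phi-t)$, this map acts by a univalent function $\sigma$. It is defined on a disc containing $0$ and $\phi$, and fixes both. It suffices to show $\sigma(t)=t$ for every small $\phi$.

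Put $f_i(t)=g_i(t,\phi-t)$. Each $f_i$ is the two-sided Laplace transform of a finite positive measure. It is entire, positive on $\mathbb R$, and bounded on the imaginary axis. Define

$$\gamma(t)=\Big(\frac t{f_1(t)},\ \frac{\phi-t}{f_2(t)}\Big)\in\mathbb P^1\times\mathbb P^1,\qquad t\in\mathbb C.$$

Then $\tilde\gamma\circ\sigma=\gamma$ on the disc. The first coordinate of $\gamma$ has exactly one zero, a simple zero at $0$. The second has exactly one zero, a simple zero at $\phi$.

**A common Riemann surface.** Consider the set of all irreducible analytic curve germs in $\mathbb P^1\times\mathbb P^1$. Their Puiseux parametrizations are charts for a one-dimensional complex manifold. It is Hausdorff because distinct irreducible germs at a point meet only at that point. A nonconstant holomorphic curve lifts holomorphically to this manifold by sending each parameter value to the image germ there.

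The lifts $p,\tilde p$ of $\gamma,\tilde\gamma$ satisfy $\tilde p\circ\sigma=p$. They therefore take values in one connected component $\Sigma$. If $\iota$ sends a germ to its base point, then $\gamma=\iota\circ p$ and $\tilde\gamma=\iota\circ\tilde p$. By the description of the zeros, $p$ takes each of the two values $p(0),p(\phi)$ exactly once, counted with multiplicity. The same holds for $\tilde p$, with the same two values.

By uniformization and Liouville's theorem, $\Sigma$ is a sphere, a plane, a punctured plane, or a torus. In the last two cases, $p$ lifts to a nonconstant entire function omitting all but one point of the infinite fibre over $p(0)$. This contradicts Picard's theorem. We may thus take $\Sigma\subset\mathbb P^1$ with $p(0)=0$ and $p(\phi)=\infty$. We use Picard's great theorem in the following form: a transcendental meromorphic function on $\mathbb C$ takes every value, with at most two exceptions, infinitely often.

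**The plane.** After scaling, $\Sigma=\mathbb P^1\setminus\{-1\}$. The function $p$ takes each of $0,\infty,-1$ finitely often, so it is rational. It must take the value $-1$ at $t=\infty$. It then has exactly one zero on $\mathbb P^1$, so $p(t)=t/(\phi-t)$. The same holds for $\tilde p$, and $\sigma$ is the identity.

**The sphere.** Here $\iota=(\iota_1,\iota_2)$ is rational. We claim that $f_1$ and $f_2$ are constant. If $p$ is rational, they are polynomials bounded on a line, and the claim follows.

Suppose instead that $p$ is transcendental. It takes every value other than $0,\infty$ infinitely often. Thus $\iota_1$ has only a simple zero at $0$, and $\iota_2$ has only a simple zero at $\infty$. It follows that

$$\frac{f_1(t)}t=\alpha_1+\frac{b_1}{p(t)},\qquad\frac{f_2(t)}{\phi-t}=\alpha_2+b_2\,p(t),$$

where $b_1,b_2$ are constants, $\alpha_1=f_1(\phi)/\phi$, and $\alpha_2=f_2(0)/\phi$. The product $\{f_1/t-\alpha_1\}\{f_2/(\phi-t)-\alpha_2\}$ is therefore constant. Letting $t\to\mathrm i\infty$ shows that it equals $\alpha_1\alpha_2$. With $u_1=f_1/f_1(\phi)$ and $u_2=f_2/f_2(0)$, this identity becomes

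$$\frac t{u_1(t)}+\frac{\phi-t}{u_2(t)}=\phi.\tag{16}$$

For $t>\phi$, (16) gives $u_1(t)<t/\phi$. The measure defining $u_1$ therefore has no mass on positive exponents, and $u_1$ is nonincreasing. For $t<0$, (16) gives $u_2(t)<(\phi-t)/\phi$, so $u_2$ is nondecreasing. Hence $u_1\le1\le u_2$ for $t>\phi$. The left side of (16) is then at least $\phi$, with equality only if $u_1=u_2=1$. This proves the claim.

The claim also applies to $\tilde f_1$. The identity $t/f_1=\sigma(t)/\tilde f_1$ now shows that $\sigma$ is a multiple of $t$. It fixes $\phi$, so it is the identity.

### B.4 Components of size at most two

Proceed from the terminal components of the common graph. Let $S$ be a component and $D$ the set of other types reachable from it. Assume $g_l=\tilde g_l$ for $l\in D$, and set $z_l=0$ outside $S\cup D$. Types in $D$ excite only types in $D$. Thus $s_D$ is the same function of $z_D$ in both networks.

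Fix a small real $z_D$. The function $z_S\mapsto\sum_{i\in S}s_i=\Phi-\sum_{l\in D}s_l$ is common to both networks. So is its gradient $(g_i(0,s_D))_{i\in S}$ at zero. Absorbing these constants into $z_S$ gives a system (14) with the entire moment generating functions $g_i(\cdot,s_D)/g_i(0,s_D)$. Appendix B.1 identifies them if $|S|=1$, and Appendix B.3 does so if $|S|=2$. Since $s_D$ ranges over a real neighborhood of zero, $g_i=\tilde g_i$ for $i\in S$.

Finally, $g$ and $\omega$ determine the power series $\mu_iw_i(\zeta)$. Its value at $\mathbf1$ is $\mu_i$. Then $G_i(w)=g_i(\mu_1w_1,\dots,\mu_dw_d)/g_i(\mu)$ determines the law of $B_i$. This proves Theorem 1(ii). ∎

## C PROOF OF THE LOWER BOUND

It suffices to treat $d=2$, since further types can be isolated Poisson processes. Put $n=\lfloor1/(8a)\rfloor$. Let $\xi_n$ be distributed on the nodes of the $n$-point Gauss–Laguerre rule, with the quadrature weights as probabilities (Szegő, 1975). We use three facts.

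- The rule is exact through degree $2n-1$, so $\mathbb E\xi_n^m=m!$ for $m<2n$.
- Its error is a positive multiple of a value of the $2n$th derivative of the integrand, so $\mathbb E\xi_n^m\le m!$ for all $m$.
- The nodes lie in $(0,4n)$. They are the eigenvalues of the Laguerre Jacobi matrix, whose absolute row sums are at most $4n-2$.

Use (3) with $\kappa=a$ and with $\xi_n$ in place of $\xi$. Then $1-3a\le\mu_i\le1$, each mark coordinate is at most $8an\le1$, and the row sums of $A$ are at most $3a$. For small $a$, also $A_{12}=2a\mu_1\mu_2\ge a$. With any kernels allowed by (5), the network belongs to $\mathcal H_+$ and its label exchange belongs to $\mathcal H_-$.

Write $\tilde\Psi(\zeta_1,\zeta_2)=\Psi(\zeta_2,\zeta_1)$. By implicit differentiation of (2), the Taylor coefficients of $\Psi$ at $\mathbf1$ through order $m$ depend only on the baselines and the mark moments through order $m$. Proposition 2 therefore shows that $\Psi-\tilde\Psi$ has no terms of degree below $2n$ at $\mathbf 1$.

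At $y=\mathbf1/(6a)$, the second fact gives $G_i(y)\le\mathbb Ee^{\xi_n/2}\le2$. By (12), $\|w_i\|_{1/(12a)}\le1/(6a)$. Hence $|\Psi-\tilde\Psi|\le1/a$ on the polydisc of radius $1/(24a)$ about $\mathbf1$. For $a\le1/48$, this polydisc contains the unit torus. Schwarz's lemma gives

$$|\Psi-\tilde\Psi|(e^{\mathrm i\theta})\le a^{-1}(24a\|\theta\|)^{2n}.$$

Apply Lemma 6 and (13) with $k=2n\le1/(4a)$. The laws with generating functions $e^{T\Psi}$ and $e^{T\tilde\Psi}$ are at distance at most

$$CTa^{-1/3}(Ca/T)^{n/3}\le(a/T)^{n/6-2}<\tfrac13(a/T)^{c/a}$$

for small $a$, uniformly in $T\ge1$.

Now give every edge an exponential kernel whose mean tends to zero. By (10) and Scheffé's lemma, the window laws converge in total variation to these two laws. The strict inequality therefore holds for some positive mean below $\tau$. A test with both errors at most $1/3$ requires $N\,\mathrm{TV}(Q_T,\tilde Q_T)\ge1/3$. This proves (6). ∎

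## D PROOF OF THE UPPER BOUND

In $\mathcal M(\tau)$ we have $\beta_{ij}\le M^2$, $\mathbb E\beta_{ij}\ge cA_{ij}$, and $c\le\omega_i\le C$.

### D.1 Near equality forces small marks

**Lemma 7 (Stability of direction).** *There are constants $K_0,R_0,C_1$ with the following property. Let $R\ge R_0$. Suppose two networks in $\mathcal M(\tau)$ satisfy*

$$A_{21}=\tilde A_{12}=0,\qquad A_{12},\tilde A_{21}\ge R^{-2},\qquad\|\Psi-\tilde\Psi\|_1\le R^{-K_0R}.$$

*Then $F_{ij}(R/2)\le38$ and $\tilde F_{ij}(R/2)\le38$ for $i,j\in\{1,2\}$, and $A_{12}\le C_1/R$.*

*Proof.* Put $\delta=R^{-K_0R}$. Cauchy's estimates give $|\omega_i-\tilde\omega_i|\le\delta$. Thus $\Phi$ and $\tilde\Phi$, and their first derivatives, differ by at most $C\delta$ on a fixed polydisc about zero.

Write $z(s)=s/F_{ii}(s)$. On a fixed disc,

$$\tilde z(s)-z(s)=\tilde z\big(\Phi(z(s)e_i)\big)-\tilde z\big(\tilde\Phi(z(s)e_i)\big)=O(\delta).$$

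The maximum principle, Cauchy's estimates, and (15) then show that $F_{ii}$, $U_i$, and $H_{ij}$ differ between the networks by $O(\delta)$ on a smaller fixed disc $|s|\le r_0$.

The missing edges give $F_{21}=\tilde F_{12}=1$ and $W_{21}=\tilde W_{12}=0$. Therefore each of

$$F_{ii}-\tilde F_{ii},\qquad sW_{12}-(\tilde F_{21}-1)U_1,\qquad s\tilde W_{21}-(F_{12}-1)\tilde U_2\tag{17}$$

is $O(\delta)$ on that disc. Each is entire and bounded by $Ce^{C|s|}$. The three-circles inequality with radii $r_0,R,eR$ bounds them on $|s|\le R$ by

$$Ce^{CR}\delta^{1/\log(eR/r_0)}\le e^{-R},$$

provided $K_0$ and $R_0$ are large.

Suppose $U_1(s_0)=0$ for some $s_0\in(0,R]$. Since $\beta_{11}\le M^2$, we have $s_0\ge M^{-2}$. Then $s_0W_{12}(s_0)\ge cA_{12}\ge cR^{-2}$, which contradicts the bound on (17). So $U_1>0$ on $[0,R]$. In particular $(\log F_{11})'(R)<1/R$. Convexity gives

$$F_{11}(R)\le e,\qquad U_1(R/2)\ge\tfrac12.$$

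The same argument applies to $\tilde F_{22}$ and $\tilde U_2$. The first function in (17) then gives $\tilde F_{11}(R),F_{22}(R)\le4$.

Put $r=R/2$, $x=r(\mathbb E\beta_{12}^2)^{1/2}$, and $y=r(\mathbb E\tilde\beta_{21}^2)^{1/2}$. By Cauchy–Schwarz, $rW_{12}(r)\le\sqrt e\,x$ and $r\tilde W_{21}(r)\le\sqrt e\,y$. Evaluating (17) at $r$ gives

$$\frac{y^2}2\le\tilde F_{21}(r)-1\le4x+1,\qquad\frac{x^2}2\le F_{12}(r)-1\le4y+1.$$

Hence $\max(x,y)\le9$ and $F_{12}(r),\tilde F_{21}(r)\le38$. Also $cA_{12}\le\mathbb E\beta_{12}\le18/R$. ∎

### D.2 From window laws to total-count laws

For $\epsilon>0$, (5) gives $G_i((1+\epsilon)\mathbf1)\le1+\rho\epsilon e^{dM\epsilon}$. This is below $1+\epsilon$ for a small fixed $\epsilon$. By (11) and (12), $\|\Psi_T\|_{r_1}\le C$ for a fixed $r_1>1$. Since $\Psi_T(\mathbf1)=0$, we have $|T\Psi_T|\le1$ on the polydisc of radius $2c_1/T$ about $\mathbf1$, for a small fixed $c_1$.

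Let $\eta=\mathrm{TV}(Q_T,\tilde Q_T)$ and $\zeta^0=(1-c_1/T)\mathbf1$. The polydisc of radius $c_1/T$ about $\zeta^0$ lies in the closed unit polydisc, where the generating functions differ by at most $2\eta$. Also $|e^u-e^v|\ge c|u-v|$ for $|u|,|v|\le1$. Hence

$$|\Psi_T-\tilde\Psi_T|\le C\eta\quad\text{on the polydisc of radius }c_1/T\text{ about }\zeta^0.\tag{18}$$

In each coordinate, map the disc of radius $r_1$ conformally onto the unit disc, sending $1-c_1/T$ to zero. The closed unit disc goes into a disc of fixed radius below one. The image of the polydisc in (18) contains a polydisc of radius $c/T$ about zero. The three-circles inequality and (10) now give

$$\|\Psi-\tilde\Psi\|_1\le C\eta^{\,c/\log(2T)}+C\tau/T.\tag{19}$$

### D.3 Separation of the hypotheses

Take one network from each hypothesis. Apply Lemma 7 with $R=2C_1/a$. Its conclusion would contradict $A_{12}\ge a$. For small $a$ and a constant $K_1$, it follows that

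$$\|\Psi-\tilde\Psi\|_1\ge a^{K_1/a}.\tag{20}$$

Let $K\ge1$ be a large constant and assume $\tau/T\le a^{K/a}$. Equations (19) and (20) give, in every dimension,

$$\eta\ge(2T)^{-(K/a)\log(1/a)}.\tag{21}$$

For $d=2$, we claim the stronger bound

$$\eta\ge(a/T)^{K/a}.\tag{22}$$

Suppose it fails. Then (19) gives $\|\Psi-\tilde\Psi\|_1\le Ce^{-c/a}$. For small $a$, Lemma 7 therefore applies with $R=a^{-1/2}$. By Cauchy–Schwarz, $g_i(R/4,R/4)\le38$ in both networks.

Apply (12) with $y_i=R/(4\mu_i)$ and $r=R/(152M)$. Together with (11), this shows that $\Psi_T$ and $\tilde\Psi_T$ are holomorphic and bounded by $CR$ on a polydisc of radius $cR$ about $\zeta^0$.

Now use the three-circles inequality about $\zeta^0$, with radii $c_1/T$, $2$, and $cR$. The weight on the inner bound (18) is

$$\vartheta=\frac{\log(cR/2)}{\log(cRT/c_1)}\ge c\,\frac{\log(1/a)}{\log(T/a)}.$$

Consequently

$$\|\Psi-\tilde\Psi\|_1\le CR\,\eta^{\vartheta}+C\tau/T\le Ca^{-1/2}a^{cK/a}+Ca^{K/a}.$$

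For large $K$ this contradicts (20), which proves (22).

### D.4 The test

Let $\hat Q$ be the empirical law of the $N$ count vectors. Appendix D.2 gives $\mathbb Ee^{\epsilon|X|}\le e$ for $\epsilon=c/T$. By Cauchy–Schwarz,

$$\mathbb E\,\mathrm{TV}(\hat Q,Q_T)\le\frac1{\sqrt N}\sum_x\sqrt{Q_T(x)}\le\frac1{\sqrt N}\Big(e\sum_{x\in\mathbb N^d}e^{-\epsilon|x|}\Big)^{1/2}\le\frac{CT^{d/2}}{\sqrt N}.$$

Choose the hypothesis whose set of window laws is closer to $\hat Q$ in total variation. If the two sets are at distance at least $\eta_0$, an error requires $\mathrm{TV}(\hat Q,Q_T)\ge\eta_0/2$. By Markov's inequality, $N\ge CT^d\eta_0^{-2}$ windows suffice. Substituting (21) and (22) proves (7). ∎

## E PROOF OF THE CUMULANT RESULTS

### E.1 Proof of Theorem 4

**Reweighting.** Let $x=(x_\alpha)$ be indexed by the multi-indices with $1\le|\alpha|\le k$. By nondegeneracy, the monomials of degree at most $k$ have an invertible Gram matrix under the law of $B_1$. There is therefore a polynomial $q_x$, linear in $x$, with

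$$\mathbb Eq_x(B_1)=0,\qquad\mathbb E[q_x(B_1)B_1^\alpha]=x_\alpha.$$

For small $x$, boundedness gives $|q_x(B_1)|\le1/2$. Reweight the law of $B_1$ by $1+q_x$, and add $a$ to $B_{ij}$. Let $J_T(x,a)$ be the vector of Taylor coefficients of orders $1$ to $k$ of the resulting $\Psi_T$ at $\mathbf1$. It has the same dimension as $x$. The map $J_\infty$ is smooth near $(0,0)$ by (2).

**Invertibility.** Given $\Psi$, consider the following equations for $w$:

$$w_l=\zeta_lG_l(w)\quad(l\ne1),\qquad\mu\cdot(w-\mathbf1)=\Psi(\zeta).$$

Their Jacobian at $w=\zeta=\mathbf1$ is invertible. Indeed, a null vector $v$ satisfies $v_l=(Av)_l$ for $l\ne1$. Subcriticality makes $v$ equal to $v_1$ times a nonnegative vector with first entry one. Then $\mu\cdot v=0$ forces $v=0$.

The Taylor coefficients of $w$ through order $k$ are thus smooth functions of those of $\Psi$. The map $\zeta\mapsto w$ has invertible derivative $(I-A)^{-1}$, and $G_1(w)=w_1/\zeta_1$. So the moments of $B_1$ through order $k$ are also smooth functions of those coefficients. Hence $x\mapsto J_\infty(x,0)$ has a smooth left inverse, and the square matrix $D=\partial_xJ_\infty(0,0)$ is invertible.

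**Finite windows.** Put $v=(I-A)^{-1}\mathbf1$, so that $Av<v$. For small $\epsilon>0$, the vector $y=\mathbf1+\epsilon v$ satisfies $rG_l(y)<y_l$ for all $l$ and some $r>1$. This inequality persists for small $(x,a)$. By (11) and (12), the functions $\Psi_T$ are uniformly bounded on a polydisc of radius greater than one.

The right side of (10) depends on the marks only through $A$, and is increasing in its entries. It therefore tends to zero uniformly for small $(x,a)$. The three-circles inequality and Cauchy's estimates give $J_T\to J_\infty$ uniformly.

Each $J_T$ is continuous in $x$. Indeed, reweighting multiplies the cluster law by $\prod_e\{1+q_x(B_1^{(e)})\}$, with the product over type-1 events. For small $x$, the exponential moment of $|Z|$ permits dominated convergence in (9) on a polydisc of radius greater than one.

**Matching.** Consider

$$x\longmapsto x-D^{-1}\{J_T(x,a)-J_T(0,0)\}.$$

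For $T=\infty$ and $a=0$, this map sends a sufficiently small closed ball about zero into the ball of half its radius. For small $a$ and large $T$, it still sends that ball into itself. Brouwer's theorem gives $x$ with $J_T(x,a)=J_T(0,0)$.

For this $x$, the function $\Psi_T-\tilde\Psi_T$ is uniformly bounded on a polydisc of radius greater than one. It has no terms of degree at most $k$ at $\mathbf1$. It is therefore at most $C\|\theta\|^{k+1}$ in modulus on the unit torus. Lemma 6 and (13) give (8). ∎

### E.2 Proof of Corollary 5

The baselines and mark laws allowed by (5) form a compact set under weak convergence. The conditions $A_{ij}=0$ and $A_{ij}\ge a$ are closed. On the closed unit polydisc, each $G_l$ is $\rho$-Lipschitz in the maximum norm. Thus

$$\max_l\|w_l-\tilde w_l\|_1\le(1-\rho)^{-1}\max_l\|G_l-\tilde G_l\|_1,$$

and $\Psi$ depends continuously on the parameters.

By Theorem 1(i) and compactness, $\|\Psi-\tilde\Psi\|_1$ is bounded away from zero between the two hypotheses. For large $T$, (19) then separates their window laws by a fixed negative power of $T$. The test in Appendix D.4 completes the proof. ∎
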